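# Wireless Compressive Sensing with Arbitrary Energy Harvesting Patterns: Isometry Bounds for Independent Nonidentical Gaussian Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study compressive sensing over independent Rayleigh-fading channels when the power of each of $n$ sensors varies arbitrarily over $m$ time slots, independently of the fading. Suppose that the slots have equal total power and that the data are $k$-sparse, $k\ge2$, in a bounded orthonormal basis. For every such power pattern, we determine the expected restricted isometry constant, capped at one, up to constant factors. It is the sum of the classical term $\sqrt{k\log(en/k)/m}$, the inhomogeneity of the time-averaged powers, and a burstiness term that involves one random scalar per slot.

We also consider any schedule in which every sensor is active at a common power in a fraction $p$ of the slots, and no slot carries more than twice the average load. For a bounded basis, $O(k\log(en/k)+p^{-1}\log n)$ slots then suffice for the restricted isometry property.

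Both results follow from a theorem on matrices with independent centered Gaussian rows of arbitrary covariances, acting on an arbitrary bounded set. It gives a two-sided Chevet inequality and a uniform deviation bound, with universal constants. The Gaussian width is replaced by the value of a sequential allocation problem, and we show that the inequality fails if the allocation must be fixed in advance.

## I. Introduction

An energy harvesting sensor transmits when its energy allows. Clouds, shadows and empty batteries may silence many sensors together and for long periods. The power that a fusion center (FC) receives therefore depends on both the sensor and the slot, and the network designer has little control over this dependence. This paper asks how many slots compressive sensing (CS) needs under a given pattern of powers.

In [1], Yang *et al.* proposed a scheme in which each sensor transmits independently with probability $p$, at a power that is constant in time. They proved the restricted isometry property (RIP) with a number of slots proportional to $p^{-2}k\log(n/k)$ times a restricted condition number. Their energy constraint holds in expectation, and they noted time-varying powers as a more general model. In [2], Wimalajeewa and Varshney studied the choice of transmit probabilities for nonidentical channels. In both works, the slots are identically distributed. This is lost when transmissions follow the actual energy arrivals.

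Two general methods apply to a fixed pattern. Sub-Gaussian estimates, as in [3], [4], charge each row for its worst direction, and so multiply the number of slots by a factor that grows with the peak-to-average power ratio. The chaos bound of Krahmer *et al.* [5] avoids this factor, but its known evaluations lose logarithms. For block diagonal matrices and bounded bases, Eftekhari *et al.* [6] obtained order $k\log^2k\log^2n$ rows in this way. In [7], Nelson *et al.* met a similar loss for sparse combinations of Fourier rows.

Sharp estimates are known in more symmetric settings. Chevet's inequality [8] and the theorem of Koltchinskii and Lounici [9] treat identically distributed Gaussian rows. For independent Gaussian entries, Latała *et al.* [10] determined the spectral norm. Latała and Strzelecka [11] determined the $\ell_p\to\ell_q$ norms for $p\le2\le q$; see also [12]. In [13], Cai *et al.* bounded the spectral deviation of the Gram matrix and asked for a bound that is tight for every variance profile. None of these results covers nonidentical rows acting on a general set, such as the Fourier-sparse vectors.

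The paper makes three contributions.

1. For a bounded basis, equal slot powers and $k\ge2$, we determine the expected restricted isometry constant (RIC), capped at one, for every power pattern up to constant factors (Theorem 1).
2. We give an achievable system delay for patterns with bounded average powers and a bounded basis. The peak-to-average ratio enters additively and does not multiply $k\log(en/k)$ (Corollary 1).
3. We prove a two-sided Chevet inequality and a deviation inequality for independent centered Gaussian rows with arbitrary covariances, on arbitrary bounded sets (Theorem 2). A special case answers the question of [13] up to universal constants (Corollary 2).

Section II describes the system model, and Section III introduces the quantities in our bounds. Section IV states the main results, Section V gives two examples, and Section VI concludes. The proofs are in Section VII.

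We use the following notation. The letters $c,C$ denote positive universal constants that may change between lines. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Inequalities between vectors are coordinatewise, and $|\mathbf q|=\sum_iq_i$ for $\mathbf q\ge0$. The variables $g,g',g_i$ are independent standard Gaussians. The variables $\theta_i$ are independent with density $e^{-|t|}/2$.

## II. System Model

The sensor data are $\mathbf s=\boldsymbol\Psi\mathbf x$, where $\boldsymbol\Psi$ is an $n\times n$ unitary matrix and $\mathbf x\in\mathbb C^n$ is sparse. In slot $i$, the FC receives

$$y_i=\sum_{j=1}^n h_{ij}\sqrt{\gamma_{ij}}\,s_j+e_i,\qquad 1\le i\le m,$$

where the $h_{ij}$ are independent standard circular complex Gaussians and $e_i$ is noise. The number $\gamma_{ij}\ge0$ combines the transmit power, the path loss and the receiver gain. It is zero when the sensor is silent.

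We call $(\gamma_{ij})$ the *power pattern* and treat it as deterministic. By conditioning, this covers every energy arrival process, battery size and transmission policy whose resulting pattern is independent of $(h_{ij})$. In particular, energy causality may be imposed on every realization. As in [1], the FC knows the sensing matrix

$$\mathbf A=\frac1{\sqrt m}\big(h_{ij}\sqrt{\gamma_{ij}}\big)_{i,j}\,\boldsymbol\Psi .$$

The slot powers and the time-averaged sensor powers are

$$P_i=\frac1n\sum_j\gamma_{ij},\qquad \bar\gamma_j=\frac1m\sum_i\gamma_{ij}.$$

A pattern is *equalized* if $P_i=1$ for all $i$. The FC can equalize any pattern by discarding empty slots and rescaling the others. This also rescales the noise, and all quantities below then refer to the rescaled pattern.

## III. Sensing with Nonidentical Rows

### A. Inhomogeneity and Burstiness

Let $\mathcal U_k$ be the set of unit vectors in $\mathbb C^n$ with at most $k$ nonzero entries. For Hermitian $\mathbf B$, put $\|\mathbf B\|_{(k)}=\max_{\mathbf x\in\mathcal U_k}|\mathbf x^*\mathbf B\mathbf x|$. The RIC is $\delta_k=\|\mathbf A^*\mathbf A-\mathbf I\|_{(k)}$. Define

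$$\mathbf R_i=\boldsymbol\Psi^*\operatorname{diag}(\gamma_{i1},\dots,\gamma_{in})\boldsymbol\Psi,\qquad \bar{\mathbf R}=\frac1m\sum_i\mathbf R_i=\mathbb E\mathbf A^*\mathbf A .$$

Three quantities will govern $\delta_k$:

$$\xi_k=\|\bar{\mathbf R}-\mathbf I\|_{(k)},\qquad \Omega_k=\mathbb E\Big\|\frac1m\sum_i\theta_i\mathbf R_i\Big\|_{(k)},\qquad \alpha_k=\sqrt{\frac{k\log(en/k)}m}.$$

The *inhomogeneity* $\xi_k$ is the parameter of [1], evaluated at the time-averaged powers. The *burstiness* $\Omega_k$ measures how far the restricted eigenvalues move when each slot is given a single random weight.

Let $\mu=\max_{i,a}(\mathbf R_i)_{aa}$. Then $\mu\le\mu_\Psi\max_iP_i$, where $\mu_\Psi=n\max_{j,a}|\Psi_{ja}|^2$. A basis is *bounded* if $\mu_\Psi=O(1)$. The Fourier and Hadamard bases have $\mu_\Psi=1$.

### B. The Adaptive Width

In this subsection, $\mathbf X_1,\dots,\mathbf X_m$ are independent centered Gaussian vectors in $\mathbb R^N$ with arbitrary covariances $\mathbf R_i$, and $\mathcal T\subset\mathbb R^N$ is nonempty and bounded. Write

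$$\sigma_i(\mathbf x)^2=\mathbf x^{\mathsf T}\mathbf R_i\mathbf x,\qquad \|\mathbf z\|_{\mathcal T}=\sup_{\mathbf x\in\mathcal T}|\langle\mathbf z,\mathbf x\rangle|.$$

For $\mathbf q\in\mathbb R_+^m$, let $\mathbf G_{\mathbf q}\sim\mathcal N(0,\sum_iq_i\mathbf R_i)$.

Consider a player with a unit budget. In each round she spends $|\mathbf q|$, adds a fresh copy of $\mathbf G_{\mathbf q}$ to her position, and sees the result. Her final reward is the $\|\cdot\|_{\mathcal T}$-norm of her position.

**Definition 1.** For nonempty bounded $\mathcal D\subset\mathbb R^N$ and $b\ge0$, set

$$V^0_{\mathcal D}(\mathbf z,b)=\sup_{\mathbf x\in\mathcal D}\langle\mathbf z,\mathbf x\rangle,\qquad V^{L+1}_{\mathcal D}(\mathbf z,b)=\sup_{|\mathbf q|\le b}\mathbb EV^L_{\mathcal D}(\mathbf z+\mathbf G_{\mathbf q},b-|\mathbf q|).$$

The choice $\mathbf q=0$ shows that this sequence is nondecreasing. Let $V_{\mathcal D}$ be its limit. The *adaptive width* of $\mathcal T$ is $W=V_{\mathcal T\cup-\mathcal T}(0,1)$.

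The recursion is a discrete form of Peng's $G$-expectation [14]. The next lemma bounds its value.

**Lemma 1.** Suppose that $\Theta(\mathbf z,\mathbf q)\ge\|\mathbf z\|_{\mathcal T}$ and $\Theta(\mathbf z,\mathbf q)\ge\mathbb E\Theta(\mathbf z+\mathbf G_{\mathbf q'},\mathbf q+\mathbf q')$ whenever $|\mathbf q|+|\mathbf q'|\le1$. Then $W\le\Theta(0,0)$. In particular:

1. If $\mathcal T$ lies in the Euclidean unit ball, then $W^2\le\max_i\operatorname{tr}\mathbf R_i$.
2. If, in addition, its elements are $k$-sparse and all diagonal entries of the $\mathbf R_i$ are at most $\mu$, then $W^2\le4\mu k\log(eN/k)$.

*Proof.* Induction gives $V^L_{\mathcal T\cup-\mathcal T}(\mathbf z,1-|\mathbf q|)\le\Theta(\mathbf z,\mathbf q)$. For part 1, take $\Theta^2=\|\mathbf z\|_2^2+(1-|\mathbf q|)\max_i\operatorname{tr}\mathbf R_i$.

For part 2, scale to $\mu=1$ and take

$$U(\mathbf z,b)=\sum_{a=1}^N\mathbb Ee^{(z_a+\sqrt b\,g)^2/4},\qquad \Theta(\mathbf z,\mathbf q)^2=4k\log\frac{U(\mathbf z,1-|\mathbf q|)}k .$$

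By convexity, each summand of $U$ is nondecreasing in $b$. Jensen's inequality over the $k$ largest coordinates of $\mathbf z$ gives $\Theta\ge\|\mathbf z\|_{\mathcal T}$. Each coordinate of $\mathbf G_{\mathbf q'}$ has variance at most $|\mathbf q'|$, so $\mathbb EU(\mathbf z+\mathbf G_{\mathbf q'},b-|\mathbf q'|)\le U(\mathbf z,b)$. Since $\sqrt{\log u}$ is increasing and concave on $[1,\infty)$, the second hypothesis holds. Finally, $U(0,1)=\sqrt2N$. ∎

Part 2 uses only the diagonals of the covariances. For this reason, our bounds do not pay for the worst direction of each row.

## IV. Main Results

### A. Restricted Isometry Property

**Theorem 1.** For every unitary $\boldsymbol\Psi$, every power pattern and every $1\le k\le n$,

$$c(\xi_k+\Omega_k)\le\mathbb E\delta_k\le\xi_k+C\Big(\Omega_k+\sqrt{\mu(1+\xi_k)}\,\alpha_k+\mu\alpha_k^2\Big).\tag{1}$$

If the pattern is equalized and $k\ge2$, then also $\mathbb E\delta_k\ge c\min\{1,\alpha_k/\sqrt\mu\}$. In that case,

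$$\min\{1,\mathbb E\delta_k\}\asymp\min\{1,\ \xi_k+\Omega_k+\alpha_k\},\tag{2}$$

where the constants in (2) depend only on $\mu_\Psi$.

*Proof.* See Section VII-D. ∎

*Remark 1 (The constant pattern).* If all $\gamma_{ij}=1$, then $\mu=1$, $\xi_k=0$ and $\Omega_k\asymp m^{-1/2}$. We recover the order $\alpha_k$ of an i.i.d. Gaussian matrix. By (2), no equalized pattern improves on this order in a bounded basis, and inhomogeneity and burstiness are the only ways to do worse.

### B. Achievable System Delay

The system delay is the number $m$ of slots used for one data vector. If $\delta_{2k}\le1/2$, basis pursuit de-noising recovers every $k$-sparse vector with error at most a constant times the assumed bound on $\|\mathbf e\|_2/\sqrt m$ [15, Thm. 6.12]. The following bound on the delay involves only peak and average powers.

**Corollary 1.** Suppose that $\gamma_{ij}\le\Lambda$ and $\bar\gamma_j\le\beta$ for all $i,j$, where $\beta\ge1$. Let $\delta,\varepsilon\in(0,1)$. If

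$$m\ge\frac{C\beta}{\delta^2}\Big(\mu k\log\frac{en}k+\Lambda\log\frac{2n}\varepsilon\Big),\tag{3}$$

then with probability at least $1-\varepsilon$ we have $\|\mathbf A^*\mathbf A-\bar{\mathbf R}\|_{(k)}\le\delta$, and hence $\delta_k\le\xi_k+\delta$.

*Proof.* See Section VII-E. ∎

*Remark 2 (Duty cycling).* Let every sensor be active in $pm$ slots with power $1/p$, and let at most $2pn$ sensors be active in each slot. The schedule is otherwise arbitrary. Then $\xi_k=0$, $\beta=1$, $\Lambda=1/p$ and $\mu\le2\mu_\Psi$. Thus $\delta_k\le\delta$ with probability at least $1-\varepsilon$ once

$$m\ge C\delta^{-2}\big(\mu_\Psi k\log(en/k)+p^{-1}\log(2n/\varepsilon)\big).$$

For fixed $\delta$ and $\varepsilon$, the second term asks only that each sensor transmit on the order of $\log n$ times. Block diagonal Gaussian matrices with $1/p$ equal blocks are a special case. For bounded bases, the order $k\log^2k\log^2n$ of [6] improves to the optimal $k\log(en/k)$ whenever $p^{-1}\log n\lesssim k\log(en/k)$.

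### C. Effect of Inhomogeneity on General Signal Sets

We return to the setting of Section III-B. For weights $\boldsymbol\lambda\in\mathbb R_+^m$, define

$$\Delta_\lambda=\mathbb E\sup_{\mathbf x\in\mathcal T}\Big|\sum_i\lambda_i\big(\langle\mathbf X_i,\mathbf x\rangle^2-\sigma_i(\mathbf x)^2\big)\Big|,$$

$$M_\lambda=\mathbb E\sup_{\mathbf x\in\mathcal T}\Big|\sum_i\lambda_i\theta_i\sigma_i(\mathbf x)^2\Big|,\qquad \nu_\lambda^2=\sup_{\mathbf x\in\mathcal T}\sum_i\lambda_i^2\sigma_i(\mathbf x)^2 .$$

**Theorem 2.** Let $\mathbf X_1,\dots,\mathbf X_m$ be independent centered Gaussian vectors in $\mathbb R^N$, and let $\mathcal T$ be a nonempty bounded set with adaptive width $W$. Then

$$\mathbb E\sup_{\mathbf x\in\mathcal T}\Big(\sum_i\langle\mathbf X_i,\mathbf x\rangle^2\Big)^{1/2}\asymp W+\mathbb E\sup_{\mathbf x\in\mathcal T}\Big(\sum_ig_i^2\sigma_i(\mathbf x)^2\Big)^{1/2}.\tag{4}$$

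Moreover, for every $\boldsymbol\lambda\in\mathbb R_+^m$,

$$cM_\lambda\le\Delta_\lambda\le C\big(M_\lambda+\nu_\lambda W+\|\boldsymbol\lambda\|_\infty W^2\big).\tag{5}$$

All constants are universal.

*Proof.* See Sections VII-A to VII-C. ∎

*Remark 3.* If the covariances coincide, then $W=\mathbb E\|\mathbf X_1\|_{\mathcal T}$; apply Lemma 1 with $\Theta=\mathbb E\|\mathbf z+\sqrt{1-|\mathbf q|}\,\mathbf X_1\|_{\mathcal T}$. In that case, (4) is Chevet's inequality with one Euclidean factor, and (5) with equal weights is the Gaussian case of the known bound on quadratic processes [4], [9]. For different covariances, the natural substitute is $\sup_{\|\mathbf v\|_2=1}\mathbb E\|\sum_iv_i\mathbf X_i\|_{\mathcal T}$. Example 2 shows that (4) fails with this substitute.

**Corollary 2.** For independent $\mathbf X_i\sim\mathcal N(0,\mathbf R_i)$, the spectral norm satisfies

$$\mathbb E\Big\|\sum_i(\mathbf X_i\mathbf X_i^{\mathsf T}-\mathbf R_i)\Big\|\asymp\Big\|\sum_i(\operatorname{tr}\mathbf R_i)\mathbf R_i\Big\|^{1/2}+\max_i\operatorname{tr}\mathbf R_i+\mathbb E\Big\|\sum_i\theta_i\mathbf R_i\Big\| .$$

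*Proof.* See Section VII-E. ∎

For independent entries, the last term is $\mathbb E\max_j|\sum_i\theta_i\operatorname{Var}X_{ij}|$. The estimate is then tight for every variance profile, as requested in [13, Remark 2.9].

## V. Examples

**Example 1 (Average powers do not determine the RIC).** Let $\boldsymbol\Psi$ be the discrete Fourier matrix, and let $k\ge2$ divide $m$ and $n$. Put $\gamma_{ij}=k$ if $i\equiv j\pmod k$, and $\gamma_{ij}=0$ otherwise. As for the constant pattern, $P_i=\bar\gamma_j=1$. The indicator of each residue class is $k$-sparse in the Fourier basis, so

$$\Omega_k=\mathbb E\max_{1\le r\le k}\Big|\frac km\sum_{i\equiv r}\theta_i\Big| .$$

Bernstein's inequality gives $\Omega_k\lesssim\sqrt{k\log k/m}+k\log k/m$. Since $\theta_i$ is a Gaussian scale mixture, Jensen's inequality gives $\Omega_k\gtrsim\sqrt{k\log k/m}$. By (2),

$$\min\{1,\mathbb E\delta_k\}\asymp\min\big\{1,\sqrt{k\log n/m}\big\}.$$

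For $k\asymp n/\log^2n$, a small constant RIC takes order $k\log n$ slots under this schedule, and order $k\log\log n$ under the constant pattern. Hence neither $\Omega_k$ in (2) nor the second term in (3) can be omitted.

**Example 2 (The width must be adaptive).** Take a rooted tree of depth $L\ge2$. Each node at depth $l<L$ has $N_l$ children, where $\log N_l\ge L^3\log(2LN_0\cdots N_{l-1})$. Coordinates are indexed by edges, and rows by internal nodes. The row of a node at depth $l$ has independent $\mathcal N(0,1/\log N_l)$ entries on the edges to its children, and zeros elsewhere. Let $\mathcal T$ consist of the indicators of root-to-leaf paths.

Following the largest entry at each node shows that the left side of (4) is at least $c\sqrt L$. The square of the last term in (4) is at most

$$C\sum_{l<L}\frac{\log(2N_0\cdots N_{l-1})}{\log N_l}\le C.$$

Now fix a unit vector $\mathbf v$, and call a node $u$ heavy if $|v_u|>1/L$. By a union bound, the largest absolute entry of the matrix has expectation $O(1)$. On any path, the nodes that are not heavy contribute at most this entry to $|\sum_uv_u\langle\mathbf X_u,\mathbf x\rangle|$, and so does the last heavy node.

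Every other heavy node on the path uses an edge lying between the root and a heavy node. There are at most $L^3$ such edges, and they are fixed in advance. Their maximal contribution has expectation at most $CL\sqrt{\log(2L)/\log N_0}\le C$. Thus $\mathbb E\|\sum_uv_u\mathbf X_u\|_{\mathcal T}\le C$ for every fixed $\mathbf v$, and the nonadaptive version of (4) fails as $L\to\infty$.

## VI. Conclusion

For independent Rayleigh fading, a bounded basis, equalized slots and $k\ge2$, the expected RIC, capped at one, is determined up to constants by the classical Gaussian term, the inhomogeneity and the burstiness. The transmission schedule needs no randomness, provided that it does not depend on the fading. The underlying inequalities hold for all independent centered Gaussian rows and all bounded sets.

Our lower bounds concern the RIC, and do not exclude recovery by other means. The burstiness is an expectation over $m$ scalars. We have bounded it in general and evaluated it for particular patterns, but we do not give a closed form.

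## VII. Proofs of Main Results

We first prove Theorem 2. The plan is to compare each row with a process that depends only on its variances. The comparison error is measured in a metric that grows along the chaining, and the adaptive width controls chaining in such metrics.

We use Gaussian concentration, the Gaussian Poincaré inequality, Sudakov's minoration, the Sudakov–Fernique inequality, the contraction principle, and equivalence of moments for Gaussian seminorms and chaoses [16]. We also use two theorems of Talagrand. Put $J_l=2^{2^l}$. A sequence of successively finer partitions $(\mathcal A_l)_{l\ge0}$ is *admissible* if $|\mathcal A_0|=1$ and $|\mathcal A_l|\le J_l$. The cell containing $\kappa$ is $A_l(\kappa)$.

**Fact 1** (Majorizing measures [17, Ch. 2]). For a finite centered Gaussian process $Z$ with $L^2$ distance $d$,

$$\mathbb E\max_\kappa Z_\kappa\asymp\inf_{(\mathcal A_l)\text{ admissible}}\ \max_\kappa\sum_{l\ge0}2^{l/2}\operatorname{diam}_dA_l(\kappa).$$

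**Fact 2** (Exponential processes [18], [17, Chs. 2 and 10]). Let $\mathcal S\subset\mathbb R^m$ be finite and contain $0$. Suppose that $Z_0=0$ and, for all $\mathbf t\ne\mathbf t'$ in $\mathcal S$ and $u>0$,

$$\mathbb P(|Z_{\mathbf t}-Z_{\mathbf t'}|\ge u)\le2\exp\Big(-c\min\Big\{\frac{u^2}{\|\mathbf t-\mathbf t'\|_2^2},\frac u{\|\mathbf t-\mathbf t'\|_\infty}\Big\}\Big).$$

Then $\mathbb E\max_{\mathcal S}|Z_{\mathbf t}|\lesssim\mathbb E\max_{\mathcal S}|\sum_i\theta_it_i|$.

The expected suprema in Theorem 2 are limits over finite subsets of $\mathcal T$, and $W$ is monotone in $\mathcal T$. We therefore take $\mathcal T$ finite and add the origin to it. The one upper bound on $W$ that we need, (16), holds for any bounded $\mathcal T$.

Spending the whole budget on one row gives

$$\sigma_*:=\max_{i,\,\mathbf x\in\mathcal T}\sigma_i(\mathbf x)\le\sqrt{\pi/2}\,W.\tag{6}$$

In particular, we may assume $W>0$.

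### A. Chaining in a Growing Metric

The value function is finite by the argument of Lemma 1, and it is monotone in $\mathcal D$. Induction on $L$ and monotone convergence give

$$V_{\mathcal D}(t\mathbf z,t^2b)=tV_{\mathcal D}(\mathbf z,b)\quad(t>0),\qquad V_{\mathcal D}(\mathbf z,b)\ge\mathbb EV_{\mathcal D}(\mathbf z+\mathbf G_{\mathbf q},b-|\mathbf q|),\tag{7}$$

$$V_{\mathcal D}(\mathbf z+\mathbf z',b)-V_{\mathcal D}(\mathbf z,b)\le\max_{\mathbf x\in\mathcal D}\langle\mathbf z',\mathbf x\rangle.\tag{8}$$

Fix $b>0$. For nonempty $\mathcal D\subset\mathcal T$ and $|\mathbf q|\le b$, define

$$F(\mathcal D,\mathbf q)=\mathbb EV_{\mathcal D}(\mathbf G_{\mathbf q},b-|\mathbf q|),\qquad d_{\mathbf q}(\mathbf x,\mathbf x')^2=\sum_iq_i\sigma_i(\mathbf x-\mathbf x')^2 .$$

We write $\operatorname{diam}_{\mathbf q}$ for the diameter in $d_{\mathbf q}$.

**Lemma 2.** We have $0\le F\le\sqrt b\,W$. The function $F$ is nondecreasing in $\mathcal D$ and nonincreasing in $\mathbf q$. Suppose that $\mathcal D_1,\dots,\mathcal D_J\subset\mathcal D$ have $d_{\mathbf q}$-diameter at most $r$, and contain points $\mathbf x_j\in\mathcal D_j$ at mutual $d_{\mathbf q}$-distances at least $a$. Then, for a universal $c_0>0$,

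$$F(\mathcal D,\mathbf q)\ge\min_jF(\mathcal D_j,\mathbf q)+(c_0a-\sqrt2\,r)\sqrt{\log J}.$$

*Proof.* For $\mathbf q\le\mathbf q'$, the vector $\mathbf G_{\mathbf q'}$ is distributed as an independent sum $\mathbf G_{\mathbf q}+\mathbf G_{\mathbf q'-\mathbf q}$. Hence (7) gives monotonicity in $\mathbf q$, and $F\le V_{\mathcal D}(0,b)\le\sqrt b\,W$. Also $F\ge\mathbb E\langle\mathbf G_{\mathbf q},\mathbf x\rangle=0$ for any $\mathbf x\in\mathcal D$.

Write

$$V_{\mathcal D_j}(\mathbf G_{\mathbf q},b-|\mathbf q|)=F(\mathcal D_j,\mathbf q)+\langle\mathbf G_{\mathbf q},\mathbf x_j\rangle+\eta_j .$$

The variable $\eta_j$ is centered. By (8), it is an $r$-Lipschitz function of the standard Gaussian vector underlying $\mathbf G_{\mathbf q}$. Thus $\mathbb E\max_j(-\eta_j)\le r\sqrt{2\log J}$. Sudakov's minoration gives $\mathbb E\max_j\langle\mathbf G_{\mathbf q},\mathbf x_j\rangle\ge c_0a\sqrt{\log J}$. The claim follows from $V_{\mathcal D}\ge\max_jV_{\mathcal D_j}$. ∎

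The next proof uses Talagrand's growth functionals [17] and the interpolation and contraction argument of van Handel [19]. The new feature is that the metric depends on the cell and on the level.

**Lemma 3.** Let $\mathcal K$ be a finite set with a map into $\mathcal T$, through which $F$ and $d_{\mathbf q}$ are defined on $\mathcal K$. Let $(\mathcal A_l)$ be admissible. Let $\mathbf q_l:\mathcal K\to\mathbb R_+^m$ be constant on the cells of $\mathcal A_l$, with $\mathbf q_l\le\mathbf q_{l+1}$ and $|\mathbf q_l|\le b$. Then there are successively finer partitions $\mathcal B_l$, refining $\mathcal A_l$, such that $|\mathcal B_l|\le J_{l+3}$ and

$$\sum_{l\ge0}2^{l/2}\operatorname{diam}_{\mathbf q_l(\kappa)}B_l(\kappa)\lesssim\sqrt b\,W\qquad\text{for all }\kappa\in\mathcal K.$$

*Proof.* Put $w=\sqrt b\,W$ and $\mathcal B_{-1}=\{\mathcal K\}$. Fix $C_1$ with $(c_0C_1-\sqrt2)\sqrt{\log2}>1$.

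**Step 1: Construction.** Let $E$ be a cell of the common refinement of $\mathcal B_{l-1}$ and $\mathcal A_l$. Let $\mathbf q$ be the value of $\mathbf q_l$ on $E$. For $\kappa\in E$, set

$$u_l(\kappa)=\min_{\mathcal D:\ \kappa\in\mathcal D\subset E}\Big\{\operatorname{diam}_{\mathbf q}\mathcal D+2^{-l/2}\big(F(E,\mathbf q)-F(\mathcal D,\mathbf q)\big)\Big\}.$$

Both terms are nonnegative, and $\mathcal D=\{\kappa\}$ gives $u_l\le2^{-l/2}w$. Label $\kappa$ by the least $r\in\{2^{-j-l/2}w:0\le j\le l\}$ with $r\ge u_l(\kappa)$. Then $r\le2u_l(\kappa)+2^{-3l/2}w$.

The points of $E$ with label $r$ cannot include $J_l$ points at mutual distances at least $C_1r$. Otherwise, their minimizing sets have diameter at most $r$ and $F$-value at least $F(E,\mathbf q)-2^{l/2}r$. Lemma 2 would then give $F(E,\mathbf q)>F(E,\mathbf q)$.

Each label class therefore splits into at most $J_l$ pieces of diameter at most $2C_1r$. These pieces form $\mathcal B_l$. Since $l+1\le J_l$, we have $|\mathcal B_l|\le J_l^3|\mathcal B_{l-1}|$, and so $|\mathcal B_l|\le J_{l+3}$.

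**Step 2: Summation.** Fix $\kappa$, and let $E_l$ be the cell $E$ containing it at level $l$. Put

$$f_l=F(E_l,\mathbf q_l)\in[0,w],\qquad a_l=2^{l/2}\operatorname{diam}_{\mathbf q_l}B_l(\kappa)\le2C_1w.$$

Choose a positive integer $j_0$ with $4C_12^{-j_0/2}\le1/2$. Test $u_l(\kappa)$ with $\mathcal D=E_{l+j_0+1}\subset B_{l+j_0}(\kappa)$. Since the $\mathbf q_l$ are nondecreasing,

$$\operatorname{diam}_{\mathbf q_l}\mathcal D\le2^{-(l+j_0)/2}a_{l+j_0},\qquad F(\mathcal D,\mathbf q_l)\ge f_{l+j_0+1}.$$

It follows that

$$a_l\le\tfrac12a_{l+j_0}+4C_1(f_l-f_{l+j_0+1})+2C_12^{-l}w .$$

Sum over $l\le L$. The $f_l$ telescope and the $j_0$ boundary terms $a_l$ are each at most $2C_1w$. Hence $\sum_{l\le L}a_l\le\frac12\sum_{l\le L}a_l+Cw$. Let $L\to\infty$. ∎

### B. Comparison with a Process of the Variances

Let $Y_1,\dots,Y_m$ be independent centered Gaussian processes on $\mathcal T$, independent of the rows, with

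$$\mathbb EY_i(\mathbf x)Y_i(\mathbf x')=\frac{2ss'}{s+s'},\qquad s=\sigma_i(\mathbf x)^2,\quad s'=\sigma_i(\mathbf x')^2.$$

Here and below, $0/0=0$. Such processes exist because the kernel is the inner product of $\sqrt2se^{-st}$ and $\sqrt2s'e^{-s't}$ in $L^2(0,\infty)$. The variable $Y_i(\mathbf x)$ has the same variance as $\langle\mathbf X_i,\mathbf x\rangle$.

For real $v,v'$, we have

$$\mathbb E\big(vY_i(\mathbf x)-v'Y_i(\mathbf x')\big)^2\ge\frac{(v-v')^2}{(|v|+|v'|)^2}\,(v^2s+v'^2s').\tag{9}$$

Indeed, the left side is $v^2s+v'^2s'-4vv'ss'/(s+s')$, so (9) is clear if $vv'\le0$. If $vv'>0$, use the Cauchy–Schwarz inequality in the form $(|v|+|v'|)^2ss'\le(v^2s+v'^2s')(s+s')$.

**Lemma 4.** Let $\mathcal K$ be a nonempty set of pairs $(\mathbf v,\mathbf x)\in\mathbb R^m\times\mathcal T$ with $\|\mathbf v\|_2\le\varrho$. Then

$$\mathbb E\sup_{\mathcal K}\sum_iv_i\langle\mathbf X_i,\mathbf x\rangle\lesssim\mathbb E\sup_{\mathcal K}\sum_iv_iY_i(\mathbf x)+\varrho W .$$

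*Proof.* We may take $\mathcal K$ finite and $\varrho=1$. Call the two processes $Z$ and $\widetilde Z$, and their $L^2$ distances $d$ and $\tilde d$. Following an idea that goes back to Fernique, let $\pi$ be the law of a maximizer of $Z$. Delete the points of zero $\pi$-mass. This leaves $\mathbb E\max Z$ unchanged and does not increase $\mathbb E\max\widetilde Z$.

Fact 1 gives an admissible sequence with

$$\sum_l2^{l/2}\operatorname{diam}_{\tilde d}A_l(\kappa)\lesssim\mathbb E\max\widetilde Z\qquad\text{for all }\kappa.\tag{10}$$

**Step 1: An allocation along the partitions.** Define

$$w_{l,i}(\kappa)=4\max_{j\le l}\mathbb E_\pi\big[\,|v_i|\ \big|\ A_j(\kappa)\big],\qquad q_{l,i}=w_{l,i}^2 .$$

Doob's $L^2$ inequality, applied to each coordinate, gives $\mathbb E_\pi\sup_l|\mathbf q_l|\le64$. Thus $\mathcal K'=\{\sup_l|\mathbf q_l|\le128\}$ has $\pi(\mathcal K')\ge1/2$.

The variable $\max_{\mathcal K}Z-\max_{\mathcal K'}Z$ vanishes with probability at least $1/2$. By the Poincaré inequality, its variance is at most $4\sigma_*^2$. Therefore

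$$\mathbb E\max_{\mathcal K}Z\le\mathbb E\max_{\mathcal K'}Z+\sqrt8\,\sigma_*.\tag{11}$$

**Step 2: Distances within a cell.** Fix $A\in\mathcal A_l$. Let $w_i$ be the value of $w_{l,i}$ on $A$, and let $D=\operatorname{diam}_{\tilde d}A$. For $\kappa=(\mathbf v,\mathbf x)$ and $\kappa'=(\mathbf v',\mathbf x')$ in $A$, let $d_i$ and $\tilde d_i$ be the $L^2$ distances of the $i$-th summands. Then $d^2=\sum_id_i^2$ and $\tilde d^2=\sum_i\tilde d_i^2$. Put

$$t_i(\kappa)=|v_i|\,\sigma_i(\mathbf x)\,\mathbf 1\{|v_i|>w_i\}.$$

Draw $\kappa'$ from $\pi(\cdot\mid A)$. If $|v_i|>w_i$, Markov's inequality gives $|v_i'|\le|v_i|/2$ with probability at least $1/2$. On that event, (9) gives $\tilde d_i^2\ge t_i(\kappa)^2/9$. Taking expectations and summing over $i$,

$$\sum_it_i(\kappa)^2\le18D^2\qquad\text{for every }\kappa\in A.$$

Now take any $\kappa,\kappa'\in A$. We claim that

$$d_i\le2\tilde d_i+w_i\sigma_i(\mathbf x-\mathbf x')+t_i(\kappa)+t_i(\kappa').$$

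By symmetry, assume $|v_i'|\le|v_i|$. If $|v_i'|>w_i$, the last two terms already bound $d_i$. Otherwise,

$$d_i\le|v_i-v_i'|\,\sigma_i(\mathbf x)+w_i\sigma_i(\mathbf x-\mathbf x'),$$

and (9) bounds the first term by $2\tilde d_i$. This proves the claim. Taking Euclidean norms over $i$ gives

$$d(\kappa,\kappa')\le11D+d_{\mathbf q_l}(\mathbf x,\mathbf x').\tag{12}$$

**Step 3: Chaining.** Restrict $\mathcal A_l$ and $\mathbf q_l$ to $\mathcal K'$, and apply Lemma 3 with $b=128$. By (10) and (12),

$$\sum_l2^{l/2}\operatorname{diam}_dB_l(\kappa)\lesssim\mathbb E\max\widetilde Z+W\qquad\text{for all }\kappa\in\mathcal K'.$$

Insert three trivial partitions before $\mathcal B_0$. The sequence becomes admissible, and the new terms cost $O(\sigma_*)$. Fact 1, (11) and (6) complete the proof. ∎

The lower bound in (5) uses a different comparison.

**Lemma 5.** Let $\eta_i$ be independent centered processes on $\mathcal T$, and let $f_i$ be real functions on $\mathcal T$, all vanishing at $0$. Suppose that, for all $i$, $\mathbf x$, $\mathbf x'$ and $t>0$,

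$$\mathbb P\big(\eta_i(\mathbf x)-\eta_i(\mathbf x')\ge t|f_i(\mathbf x)-f_i(\mathbf x')|\big)\ge\tfrac12\mathbb P(gg'\ge t).\tag{13}$$

Then $\mathbb E\max|\sum_i\theta_if_i|\lesssim\mathbb E\max|\sum_i\eta_i|$.

*Proof.* Let $\zeta=\operatorname{sign}(gg')\lfloor|gg'|\rfloor$. Let $\vartheta$ be $\zeta$ times an independent Bernoulli variable of mean $1/4$. Then $\mathbb P(|\vartheta|\ge j)=\frac12\mathbb P(gg'\ge j)$ for integers $j\ge1$. We claim that, for any $\phi:\mathcal T\to\mathbb R$,

$$\mathbb E\max(\phi+\vartheta f_i)\le\mathbb E\max(\phi+\eta_i).$$

By dominated convergence, we may replace $\vartheta$ by $\vartheta\mathbf 1\{|\vartheta|\le J\}$. For each integer $j$, let $\mathbf x_j$ maximize $\phi+jf_i$. For $j\ne0$, the event

$$\eta_i(\mathbf x_j)-\eta_i(\mathbf x_0)\ge j\big(f_i(\mathbf x_j)-f_i(\mathbf x_0)\big)$$

has probability at least $\mathbb P(|\vartheta|\ge|j|)$. Work on an atomless probability space, and proceed in order of decreasing $|j|$. We can then choose disjoint subsets of these events with probabilities $\mathbb P(\vartheta=j)$.

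Select $\mathbf x_j$ on the $j$-th subset and $\mathbf x_0$ elsewhere. Since $\eta_i(\mathbf x_0)$ and $\vartheta$ are centered, the expectation of $\phi+\eta_i$ at the selected point is at least $\mathbb E[\phi(\mathbf x_\vartheta)+\vartheta f_i(\mathbf x_\vartheta)]$. This proves the claim.

For a symmetric variable $\omega$ with independent copies $\omega_i$, put $M[\omega]=\mathbb E\max|\sum_i\omega_if_i|$. Apply the claim to one index at a time. Since $0\in\mathcal T$, we obtain $M[\vartheta]\le2\mathbb E\max\sum_i\eta_i$.

The characteristic function of $gg'$ is $(1+t^2)^{-1/2}$, so $\theta_1$ is distributed as the sum of two independent copies of $gg'$. Hence

$$M[gg']\le M[\theta]\le2M[gg'].\tag{14}$$

Let $r$ be a random sign. Contraction gives $M[gg']\le M[\zeta]+M[r]$. Jensen's inequality gives $M[r]\lesssim M[\zeta]\le4M[\vartheta]$. The lemma follows. ∎

### C. Proof of Theorem 2

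In this subsection, $\mathbf X_i'$ and $Y_i'$ denote independent copies. We use the standard Gaussian decoupling identity. If $U_i(\mathbf x)$ is a centered Gaussian family with an independent copy $U'$, rotation invariance shows that $(U_i^2-U_i'^2)_i$ has the law of $(2U_iU_i')_i$. Therefore

$$\mathbb E\max\Big|\sum_i\lambda_i(U_i^2-\mathbb EU_i^2)\Big|\asymp\mathbb E\max\Big|\sum_i\lambda_iU_iU_i'\Big|.\tag{15}$$

**Step 1: The lower bound in (5).** Take $\eta_i(\mathbf x)=\lambda_i\langle\mathbf X_i,\mathbf x\rangle\langle\mathbf X_i',\mathbf x\rangle$ and $f_i=\lambda_i\sigma_i^2$. Put $\mathbf a=\mathbf R_i^{1/2}\mathbf x$ and $\mathbf a'=\mathbf R_i^{1/2}\mathbf x'$.

The matrix $\lambda_i(\mathbf a\mathbf a^{\mathsf T}-\mathbf a'\mathbf a'^{\mathsf T})$ has at most one positive and one negative eigenvalue, and its trace is $f_i(\mathbf x)-f_i(\mathbf x')$. So it has an eigenvalue $\tau$ with $|\tau|\ge|f_i(\mathbf x)-f_i(\mathbf x')|$. In its eigenbasis, $\eta_i(\mathbf x)-\eta_i(\mathbf x')$ is $\tau gg'$ plus an independent symmetric variable. Thus (13) holds. Lemma 5 and (15) give $M_\lambda\lesssim\Delta_\lambda$.

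**Step 2: The upper bound in (5).** With $s,s'$ as in Section VII-B,

$$\mathbb E\big(Y_i(\mathbf x)-Y_i(\mathbf x')\big)^2=\frac{(s-s')^2}{s+s'}.$$

The increment of $Y_iY_i'$ equals

$$\big(Y_i(\mathbf x)-Y_i(\mathbf x')\big)Y_i'(\mathbf x)+Y_i(\mathbf x')\big(Y_i'(\mathbf x)-Y_i'(\mathbf x')\big).$$

It is centered, and its sub-exponential norm is at most $C|s-s'|$. Bernstein's inequality and Fact 2, applied to the vectors $(\lambda_i\sigma_i(\mathbf x)^2)_i$, give

$$\mathbb E\max\Big|\sum_i\lambda_iY_iY_i'\Big|\lesssim M_\lambda .$$

Define

$$S_X=\max_{\mathbf x}\Big(\sum_i\lambda_i^2\langle\mathbf X_i,\mathbf x\rangle^2\Big)^{1/2},\qquad S_Y=\max_{\mathbf x}\Big(\sum_i\lambda_i^2Y_i(\mathbf x)^2\Big)^{1/2}.$$

The preceding bound with weights $\lambda_i^2$, together with (15) and contraction, gives

$$\mathbb ES_Y^2\le\nu_\lambda^2+C\|\boldsymbol\lambda\|_\infty M_\lambda .$$

Lemma 4, with $v_i=\lambda_iu_i$ and $\|\mathbf u\|_2\le1$, gives

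$$\mathbb ES_X\lesssim\mathbb ES_Y+\|\boldsymbol\lambda\|_\infty W.$$

Now apply Lemma 4 twice more. First condition on $\mathbf X'$ and take $\mathbf v=\pm(\lambda_i\langle\mathbf X_i',\mathbf x\rangle)_i$. This replaces $\mathbf X$ by $Y$. Then condition on $Y$ and take $\mathbf v=\pm(\lambda_iY_i(\mathbf x))_i$. This replaces $\mathbf X'$ by $Y'$. With (15), we obtain

$$\begin{aligned}\Delta_\lambda&\lesssim\mathbb E\max\Big|\sum_i\lambda_iY_iY_i'\Big|+W(\mathbb ES_X+\mathbb ES_Y)\\&\lesssim M_\lambda+\nu_\lambda W+W\sqrt{\|\boldsymbol\lambda\|_\infty M_\lambda}+\|\boldsymbol\lambda\|_\infty W^2 .\end{aligned}$$

The third term is at most the sum of the first and the last. This proves (5).

**Step 3: The scalar term in (4).** Set all $\lambda_i=1$ and drop the subscript. Let $S_g=\max_{\mathbf x}(\sum_ig_i^2\sigma_i(\mathbf x)^2)^{1/2}$. Each of $S_X,S_Y,S_g$ is a seminorm of a Gaussian vector, so its $L^1$ and $L^2$ norms are comparable.

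By (14) and (15), $\mathbb E\max|\sum_i(g_i^2-1)\sigma_i^2|\asymp M$. Since $\nu^2\le\mathbb ES_g^2$, this gives $\mathbb ES_g^2\asymp\nu^2+M$. Similarly, $\nu^2\le\mathbb ES_X^2$ and $M\lesssim\Delta\le2\mathbb ES_X^2$. Combining these with Step 2,

$$\mathbb ES_Y\lesssim\mathbb ES_g\lesssim\mathbb ES_X\lesssim\mathbb ES_g+W .$$

It remains to prove $W\lesssim\mathbb ES_X$.

**Step 4: The width is a lower bound.** Let $\mathbf B_i(t)$ be independent Brownian motions with $\mathbf B_i(1)\sim\mathcal N(0,\mathbf R_i)$. Let $\mathcal Q$ be the finite set of vectors $\boldsymbol\tau$ with coordinates in $\{4^j/m:j=0,1,\dots\}$ and $|\boldsymbol\tau|\le5$. By rounding up, every $\mathbf q$ with $|\mathbf q|\le1$ is dominated by an element of $\mathcal Q$. Define

$$\Theta(\mathbf z,\mathbf q)=\mathbb E\max_{\boldsymbol\tau\in\mathcal Q,\ \boldsymbol\tau\ge\mathbf q}\Big\|\mathbf z+\sum_i\big(\mathbf B_i(\tau_i)-\mathbf B_i(q_i)\big)\Big\|_{\mathcal T}.$$

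Jensen's inequality gives the first hypothesis of Lemma 1. For the second, restrict the maximum to $\boldsymbol\tau\ge\mathbf q+\mathbf q'$ and use independence of increments. Since $0\in\mathcal T$,

$$W\le\Theta(0,0)\le2\,\mathbb E\sup_{\boldsymbol\tau\in\mathcal Q,\ \mathbf x\in\mathcal T}\sum_i\langle\mathbf B_i(\tau_i),\mathbf x\rangle.\tag{16}$$

Put $v_i=\sqrt{\tau_i}$, and consider the increment of the $i$-th summand between $(\boldsymbol\tau,\mathbf x)$ and $(\boldsymbol\tau',\mathbf x')$. If $\tau_i=\tau_i'$, its variance is $d_i^2$, in the notation of Lemma 4. Otherwise $v_i$ and $v_i'$ differ by a factor of at least two. By (9), its variance is then at most $2(v_i^2s+v_i'^2s')\le18\tilde d_i^2$.

The increments in (16) are thus dominated by those of $Z+\sqrt{18}\,\widetilde Z$. Since $\|\mathbf v\|_2\le\sqrt5$, the Sudakov–Fernique inequality gives $W\lesssim\mathbb ES_X+\mathbb ES_Y\lesssim\mathbb ES_X$. This proves (4). ∎

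### D. Proof of Theorem 1

**Step 1: The upper bound.** Identify $\mathbb C^n$ with $\mathbb R^{2n}$, and define independent Gaussian vectors by $\langle\mathbf X_i,\mathbf x\rangle=\sqrt{2m}\operatorname{Re}(\mathbf A\mathbf x)_i$. With $\mathbf R_i$ as in Section III-A, we have $\sigma_i(\mathbf x)^2=\mathbf x^*\mathbf R_i\mathbf x$ and

$$\|\mathbf A\mathbf x\|_2^2=\frac1{2m}\sum_i\big(\langle\mathbf X_i,\mathbf x\rangle^2+\langle\mathbf X_i,-\mathrm i\mathbf x\rangle^2\big).$$

Apply (5) with $\lambda_i=1/m$ and $\mathcal T=\mathcal U_k$, which is invariant under multiplication by $-\mathrm i$. Here $M_\lambda=\Omega_k$ and $\nu_\lambda^2=\|\bar{\mathbf R}\|_{(k)}/m$.

The elements of $\mathcal T$ are $2k$-sparse in $\mathbb R^{2n}$, and every coordinate of $\mathbf X_i$ has variance at most $\mu$. Lemma 1 gives $W^2\le8\mu m\alpha_k^2$. Hence

$$\mathbb E\|\mathbf A^*\mathbf A-\bar{\mathbf R}\|_{(k)}\lesssim\Omega_k+\sqrt{\mu\|\bar{\mathbf R}\|_{(k)}}\,\alpha_k+\mu\alpha_k^2.\tag{17}$$

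Since $\|\bar{\mathbf R}\|_{(k)}\le1+\xi_k$, the upper bound in (1) follows.

**Step 2: Inhomogeneity and burstiness.** Jensen's inequality gives $\xi_k\le\mathbb E\delta_k$. Let $\mathbf A'$ be an independent copy of $\mathbf A$, and put $\mathbf B=\mathbf A^*\mathbf A'+\mathbf A'^*\mathbf A$. By rotation invariance, $\mathbf B$ has the law of $\mathbf A^*\mathbf A-\mathbf A'^*\mathbf A'$. Thus $\mathbb E\|\mathbf B\|_{(k)}\le2\mathbb E\delta_k$.

We have $\mathbf x^*\mathbf B\mathbf x=\sum_i\eta_i(\mathbf x)$, where $\eta_i(\mathbf x)=2\operatorname{Re}\big(\overline{(\mathbf A\mathbf x)_i}(\mathbf A'\mathbf x)_i\big)$. For independent standard complex Gaussians $h,h'$, the variable $2\operatorname{Re}(\bar hh')$ is a sum of two independent copies of $gg'$. The eigenvalue argument in Step 1 of Section VII-C therefore applies to Hermitian matrices, and gives (13) with $f_i(\mathbf x)=\mathbf x^*\mathbf R_i\mathbf x/m$. Lemma 5, applied on finite subsets of $\mathcal U_k\cup\{0\}$, yields $\Omega_k\lesssim\mathbb E\delta_k$.

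**Step 3: The Gaussian term.** Let the pattern be equalized, let $k\ge2$, and put $k'=\lfloor k/2\rfloor$. We may assume $\xi_k\le1/2$, since otherwise $\mathbb E\delta_k\ge1/2$.

Replacing $\mathbf A'$ by $\mathrm i\mathbf A'$ gives a matrix $\widetilde{\mathbf B}$ with the law of $\mathbf B$, and $2\mathbf A^*\mathbf A'=\mathbf B-\mathrm i\widetilde{\mathbf B}$. A coordinate vector and an element of $\mathcal U_{k'}$ are supported in a common set of size $k$. Hence, for every coordinate $a$,

$$\mathbb E\max_{\mathbf x\in\mathcal U_{k'}}\Big|\sum_i\overline{A_{ia}}\,(\mathbf A'\mathbf x)_i\Big|\le\mathbb E\|\mathbf B\|_{(k)}\le2\mathbb E\delta_k .$$

The rows of $\mathbf A'$ are independent and circularly symmetric, so we may replace $\overline{A_{ia}}$ by $|A_{ia}|$. Choose $a$ uniformly at random. Since $\operatorname{tr}\mathbf R_i=n$ and $(\mathbf R_i)_{aa}\le\mu$,

$$\mathbb E|A_{ia}|=\frac{\sqrt\pi}{2n\sqrt m}\sum_{a=1}^n\sqrt{(\mathbf R_i)_{aa}}\ge\frac{\sqrt\pi}{2\sqrt{m\mu}} .$$

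Jensen's inequality in $(a,\mathbf A)$ and the contraction principle give

$$\mathbb E\delta_k\gtrsim\frac1{\sqrt{m\mu}}\,\mathbb E\max_{\mathbf x\in\mathcal U_{k'}}\operatorname{Re}\sum_i(\mathbf A'\mathbf x)_i .$$

Differences of elements of $\mathcal U_{k'}$ are $k$-sparse. So the last process has increment variance

$$\tfrac12(\mathbf x-\mathbf x')^*\bar{\mathbf R}(\mathbf x-\mathbf x')\ge\tfrac14\|\mathbf x-\mathbf x'\|_2^2 .$$

By Sudakov–Fernique, its expected maximum is at least half the standard Gaussian width of $\mathcal U_{k'}$, which is of order $\sqrt{k\log(en/k)}$. Thus $\mathbb E\delta_k\gtrsim\alpha_k/\sqrt\mu$. Equalized patterns have $1\le\mu\le\mu_\Psi$, so this bound and (1) give (2). ∎

### E. Proofs of the Corollaries

*Proof of Corollary 1.* The restricted norm is at most the spectral norm, and $\sum_i\gamma_{ij}^2\le m\beta\Lambda$. Bernstein's inequality therefore gives

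$$\Omega_k\le\mathbb E\max_j\Big|\frac1m\sum_i\theta_i\gamma_{ij}\Big|\lesssim\sqrt{\frac{\beta\Lambda\log(2n)}m}+\frac{\Lambda\log(2n)}m .$$

Also $\|\bar{\mathbf R}\|_{(k)}\le\beta$. Let $Q=\|\mathbf A^*\mathbf A-\bar{\mathbf R}\|_{(k)}$. By (17), we have $\mathbb EQ\le\delta/4$ if the constant in (3) is large enough. Define

$$f=\max_{\mathbf x\in\mathcal U_k}\Big|\sqrt{\beta+\|\mathbf A\mathbf x\|_2^2}-\sqrt{\beta+\mathbf x^*\bar{\mathbf R}\mathbf x}\Big| .$$

Then $2\sqrt\beta\,f\le Q\le f(2\sqrt{2\beta}+f)$. In particular, $\mathbb Ef\le\delta/(8\sqrt\beta)$.

The function $f$ is $\sqrt{\Lambda/m}$-Lipschitz in $(h_{ij})$ for the Frobenius norm. By Gaussian concentration, $f\le\delta/(4\sqrt\beta)$ except with probability at most $\exp(-m\delta^2/(64\beta\Lambda))\le\varepsilon$. Whenever this bound on $f$ holds, $Q\le\delta$. ∎

*Proof of Corollary 2.* Discard zero rows. Apply (5) on the unit sphere to the vectors $\mathbf X_i/\sqrt{\operatorname{tr}\mathbf R_i}$, with $\lambda_i=\operatorname{tr}\mathbf R_i$. Lemma 1 gives $W\le1$. This proves the upper bound, and shows that the third term is a lower bound.

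For the other two terms, let $\mathbf B=\sum_i(\mathbf X_i\mathbf X_i'^{\mathsf T}+\mathbf X_i'\mathbf X_i^{\mathsf T})$. By rotation invariance, $\mathbb E\|\mathbf B\|$ is at most twice the quantity to be estimated. Jensen's inequality gives, for each $i$,

$$\mathbb E\|\mathbf B\|\ge\mathbb E\|\mathbf X_i\mathbf X_i'^{\mathsf T}+\mathbf X_i'\mathbf X_i^{\mathsf T}\|\ge(\mathbb E\|\mathbf X_i\|_2)^2\gtrsim\operatorname{tr}\mathbf R_i .$$

For a unit vector $\mathbf x$, equivalence of moments for Gaussian chaos gives

$$(\mathbb E\|\mathbf B\|)^2\gtrsim\mathbb E\|\mathbf B\mathbf x\|_2^2\ge2\sum_i(\operatorname{tr}\mathbf R_i)\,\mathbf x^{\mathsf T}\mathbf R_i\mathbf x .$$

Maximizing over $\mathbf x$ completes the proof. ∎

## References

[1] G. Yang, V. Y. F. Tan, C. K. Ho, S. H. Ting, and Y. L. Guan, "Wireless compressive sensing for energy harvesting sensor nodes," arXiv:1211.1137, 2012.

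[2] T. Wimalajeewa and P. K. Varshney, "Wireless compressive sensing over fading channels with distributed sparse random projections," arXiv:1504.03974, 2015.

[3] S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann, "Uniform uncertainty principle for Bernoulli and subgaussian ensembles," *Constr. Approx.*, vol. 28, pp. 277–289, 2008.

[4] S. Dirksen, "Tail bounds via generic chaining," arXiv:1309.3522, 2013.

[5] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[6] A. Eftekhari, H. L. Yap, C. J. Rozell, and M. B. Wakin, "The restricted isometry property for random block diagonal matrices," arXiv:1210.3395, 2012.

[7] J. Nelson, E. Price, and M. Wootters, "New constructions of RIP matrices with fast multiplication and fewer rows," arXiv:1211.0986, 2012.

[8] S. Chevet, "Séries de variables aléatoires gaussiennes à valeurs dans $E\hat\otimes_\varepsilon F$," *Séminaire sur la Géométrie des Espaces de Banach*, École Polytechnique, 1977–1978.

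[9] V. Koltchinskii and K. Lounici, "Concentration inequalities and moment bounds for sample covariance operators," *Bernoulli*, vol. 23, 2017.

[10] R. Latała, R. van Handel, and P. Youssef, "The dimension-free structure of nonhomogeneous random matrices," *Invent. Math.*, vol. 214, 2018.

[11] R. Latała and M. Strzelecka, "Operator $\ell_p\to\ell_q$ norms of Gaussian matrices," arXiv:2502.02186, 2025.

[12] W. Bednorz, R. Martynek, and R. Meller, "A candidate proof of the sharp Latała and Strzelecka Gaussian matrix bound," arXiv:2609.22927, 2026.

[13] T. T. Cai, R. Han, and A. R. Zhang, "On the non-asymptotic concentration of heteroskedastic Wishart-type matrix," arXiv:2008.12434, 2020.

[14] S. Peng, *Nonlinear Expectations and Stochastic Calculus under Uncertainty*. Springer, 2019.

[15] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

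[16] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[17] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[18] M. Talagrand, "The supremum of some canonical processes," *Amer. J. Math.*, vol. 116, 1994.

[19] R. van Handel, "Chaining, interpolation, and convexity II: The contraction principle," arXiv:1610.05199, 2016.
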